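# The price of a nonparametric first stage for inference in high-dimensional additive instrumental-variables regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Niu, Gu and Li (2022) constructed root-$n$ confidence intervals for the effects of $p$ endogenous treatments, each following a sparse additive model of smoothness $d$ in the instruments. They restrict both the number $s$ of nonzero effects and the precision matrix of the first-stage means. We study how far these restrictions can be relaxed. Let $m_\Omega$ bound the $L_1$ norm of the precision matrix and put $\bar s=s(\log p)^{1/2}$. We assume Gaussian errors, a bounded number of instruments per treatment, a first-stage Gram matrix with eigenvalues bounded below, $s\log p=o(n^{1/2})$, and growth conditions on the dimensions. Then every uniformly valid interval has worst-case length at least of order

$$
n^{-1/2}\Big[1+\min\Big\{\big(\bar s^{\,2d+1}/n^{d}\big)^{1/(4d+1)},\ m_\Omega\big(\bar s/n^{2d}\big)^{1/(4d+1)}\Big\}\Big].
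$$

For independent uniform instruments, a polynomial-time estimator attains this rate for all $m_\Omega$ and for $s$ up to an explicit power of $n$, which lies beyond the point where root-$n$ inference first fails. For larger $s$ our bounds differ by a factor $O(n^{0.06})$. When neither $m_\Omega$ nor the instrument distribution is restricted, root-$n$ inference is possible if and only if $\bar s=O(n^{d/(2d+1)})$.

## 1. Introduction

In genetical genomics, thousands of gene expressions serve as treatments, genetic variants serve as instruments, and one unmeasured condition may affect many genes at once. With few treatments, the accuracy of the first stage matters little, since any estimated instrument that remains relevant is still valid. With many treatments, the instrument for one effect must also be nearly uncorrelated with all the others. It is then unclear whether the first stage can be modeled nonparametrically at no cost.

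Two-stage regularization with a linear first stage was studied by Lin, Feng and Li (2015) and Zhu (2018), and Gold, Lederer and Tao (2020) developed the corresponding inference. Niu, Gu and Li (2022) extended this approach to additive first stages approximated by $m\asymp n^{1/(2d+1)}$ splines. For a bounded number of instruments per treatment, the rate conditions of their asymptotic normality theorem require $sm\log(pqm)=o(n^{1/2})$, where $q$ is the number of instruments. They also assume that the precision matrix $\Omega$ of the first-stage means has weakly sparse rows of bounded $L_1$ norm. Belloni, Hansen and Newey (2022) allow $s$ nearly as large as $n^{1/2}$, but require a sparse orthogonalized instrument and a bounded top eigenvalue of the treatment covariance. The latter excludes a confounder shared by many treatments.

Without endogeneity, the limits are well understood. Javanmard and Montanari (2014) need only $s\log p=o(n^{1/2})$, with no sparsity of the precision matrix. Cai and Guo (2017) show that the minimax length is $n^{-1/2}+s\log p/n$, and much larger $s$ is allowed when the design covariance is known (Javanmard and Montanari, 2018). Bradic et al. (2019) give lower bounds under approximate sparsity. We know of no lower bound that describes the role of first-stage smoothness with many endogenous treatments.

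Under the assumptions of Section 2, this article makes three contributions. Firstly, we prove the lower bound displayed in the abstract. It holds even when $\Omega$ and the relevant instruments are known, so the two exogenous guarantees of Javanmard and Montanari do not carry over. Secondly, for independent uniform instruments and an explicit range of $s$, we attain the bound up to constants. In that range root-$n$ inference is possible exactly when

$$
\bar s\,\min(\bar s,m_\Omega)^{4d+1}=O(n^{2d}).\tag{1}
$$

Where (1) fails, the optimal error is smaller than the usual product of the first-stage and second-stage errors. Lastly, we show that the boundary for $m_\Omega=\infty$ is the same for arbitrarily dependent instruments.

## 2. The sparse additive instrumental-variables model

We observe $n$ independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^p\times[0,1]^q$, where

$$
y=x^{\mathrm T}\beta+\eta,\qquad x_\ell=F_\ell(z)+\varepsilon_\ell,\qquad F_\ell(z)=\sum_{j\in J_\ell}f_{j\ell}(z_j)\quad(\ell=1,\dots,p).
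$$

Set $f_{j\ell}=0$ for $j\notin J_\ell$. For functions of $z$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the population $L_2$ inner product and norm. Write $Fv=\sum_\ell v_\ell F_\ell$, $\Sigma_F=(\langle F_k,F_\ell\rangle)_{k,\ell}$ and $\Omega=\Sigma_F^{-1}$. Fix $d\ge1$, an integer $r\ge3$, and a constant $K$ that is sufficiently large in terms of $d$.

**Assumption 1.** $|J_\ell|\le r$ and $Ef_{j\ell}(z_j)=0$. With $d=k_0+\alpha_0$, $k_0$ an integer and $\alpha_0\in(0,1]$, each $f_{j\ell}$ lies in

$$
\mathcal F=\{f:\|f\|_\infty\le K,\ |f^{(k_0)}(t)-f^{(k_0)}(t')|\le K|t-t'|^{\alpha_0}\}.
$$

**Assumption 2.** The vector $(\eta,\varepsilon_1,\dots,\varepsilon_p)$ is centered Gaussian and independent of $z$, with variances in $[1/K,K]$ and arbitrary correlations.

**Assumption 3.** $\|\beta\|_0\le s$, $\lambda_{\min}(\Sigma_F)\ge1/K$, and $\|\Omega\|_1=\max_\ell\|\Omega e_\ell\|_1\le m_\Omega$, where $s\ge2$ and $m_\Omega\in[4,\infty]$.

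Assumption 2 is the joint form of the error conditions of Niu, Gu and Li (2022), who also leave the correlations unrestricted. Assumption 3 relaxes their condition on $\Omega$: row sparsity is dropped, and $m_\Omega$ may grow or be infinite. We work in the following asymptotic regime.

**Assumption 4.** As $n\to\infty$, $\max(n,s^3)\le p$, $2p<q\le p^K$, $\log p\le n^{1/(4d+1)}$ and $s\log p=o(n^{1/2})$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and $\mathcal P_{\rm u}$ the subset in which $z$ is uniform on $[0,1]^q$. By symmetry it suffices to consider $\beta_1$. For a class $\mathcal Q$, define

$$
R_n(\mathcal Q)=\inf\Big\{t:\ \sup_{P\in\mathcal Q}P(|\widetilde\beta_1-\beta_1|>t)\le0.05\text{ for some estimator }\widetilde\beta_1\Big\}.
$$

This is the smallest half-length of a fixed-length 95% confidence interval. Throughout, put

$$
L=\log p,\qquad \bar s=sL^{1/2},\qquad W=\bar s/n^{1/2},\qquad \delta=n^{-d/(2d+1)}.
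$$

Here $W$ is the usual $L_1$ rate for $\beta$ and $\delta$ is the usual rate for each $F_\ell$.

## 3. Lower bounds

Define

$$
\rho(\tau)=n^{-1/2}+W\tau\min(1,m_\Omega\tau),\qquad \tau_*=(nW)^{-2d/(4d+1)}.
$$

The expression in the abstract equals $\rho(\tau_*)$.

**Theorem 1.** *Under Assumption 4, there is $c>0$ such that $R_n(\mathcal P_{\rm u})\ge c\rho(\tau_*)$ for large $n$. The bound holds on a subfamily in which $\|\beta\|_1\le1$ and $\Sigma_F$, $\operatorname{cov}(\varepsilon)$ and the sets $J_\ell$ are fixed. Any interval with 95% coverage on this subfamily has length at least $c\rho(\tau_*)$ with probability at least $0.4$ under one of its members.*

The example uses three instruments per treatment:

$$
F_1=\phi(z_1),\qquad F_\ell=\phi(z_\ell)+\tau\{H(z_{p+1})-\gamma\phi(z_1)\}\quad(\ell\ge2).\tag{2}
$$

Here $\phi$ is linear, $H$ is an unknown oscillating function of unit norm, and $0<\gamma\le1$. Sparse effects with sum of order $W$ cannot be detected through $z_2,\dots,z_p$. Through $z_1$ they are confounded with $\beta_1$, and only $H$ separates the two. When the treatments share an error component, all of them together reveal little more about $H$ than one does.

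The proof combines two known devices. One is the sparse mixture used in signal detection (Ingster, Tsybakov and Verzelen, 2010). The other is the failure of many weak instruments whose total strength is below the square root of their number (Chao and Swanson, 2005; Mikusheva and Sun, 2022). In (2), every treatment has a strong instrument and $\lambda_{\min}(\Sigma_F)\ge1/2$. The weak instruments are the basis functions of $H$.

The matrix $\Sigma_F$ in (2) can have one large eigenvalue. Excluding this moves the boundary for $m_\Omega=\infty$ by at most a factor $L^{1/2}$.

**Theorem 2.** *Suppose Assumption 4 holds, $r\ge5$, $m_\Omega=\infty$ and $s\delta\ge1$. Let $\mathcal P'_{\rm u}$ consist of the laws in $\mathcal P_{\rm u}$ with $\lambda_{\max}(\Sigma_F)\le K$. Then, for large $n$,*

$$
R_n(\mathcal P'_{\rm u})\ge c\,n^{-1/2}(s\delta)^{(2d+1)/(6d+2)}.
$$

## 4. Inference

We first take $z$ to be uniform. The ideal instrument $h^*=F\Omega e_1$ satisfies $E\{xh^*(z)\}=e_1$. We seek an estimated instrument that satisfies this equation more accurately than the first stage can be estimated. Set

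$$
\tau_0=n^{-1/2}(nL)^{1/(4d+4)},\qquad\tau=\max(\tau_*,\tau_0),
$$

$$
\mu=\min\big[\tau^{-1},\max\{m_\Omega,\tau^{-2}(L/n)^{1/2}\}\big],\qquad\upsilon=\mu\tau^2.
$$

Let $M$ be the least power of two with $M\ge\tau^{-1/d}$. Let $M_0$ be the smaller of $M$ and the least power of two that is at least $n\tau^2$. Let $V_M$ consist of the piecewise polynomials of degree at most $k_0$ on $M$ equal cells of $[0,1]$ that integrate to zero, and let $P_M$ be the $L_2$ projection onto $V_M$. Split the data into folds $I_1,\dots,I_4$ of size $N=\lfloor n/4\rfloor$. The constants $A_1,A_2,A_3$ below are chosen sufficiently large, in that order, in terms of $(d,r,K)$. An infeasible program returns zero.

*First stage.* For $\nu=1,2$, define $\widehat f^{(\nu)}_{j\ell}\in V_M$ by

$$
\langle g,\widehat f^{(\nu)}_{j\ell}\rangle=N^{-1}\sum_{i\in I_\nu}x_{i\ell}\,g(z_{ij})\qquad(g\in V_M).
$$

Let $\widehat J_\ell=\{j:\langle\widehat f^{(1)}_{j\ell},\widehat f^{(2)}_{j\ell}\rangle>A_1\tau^2\}$, and put

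$$
\widehat F_\ell=\sum_{j\in\widehat J_\ell}\widehat f^{(1)}_{j\ell}(z_j),\qquad
\check F_\ell=\sum_{j\in\widehat J_\ell}\big\{P_{M_0}\widehat f^{(1)}_{j\ell}+(P_M-P_{M_0})\widehat f^{(2)}_{j\ell}\big\}(z_j).
$$

Define $\widehat\Sigma_{k\ell}=\langle\check F_k,\widehat F_\ell\rangle$. Its two factors share a fold at low frequencies and use different folds at high frequencies.

*Second stage.* Let $\widehat\beta$ solve

$$
\min_b\|b\|_1\quad\text{subject to}\quad\Big\|N^{-1}\sum_{i\in I_3}\widehat F(z_i)(y_i-x_i^{\mathrm T}b)\Big\|_\infty\le A_2(L/n)^{1/2}.\tag{3}
$$

*Calibration.* Let $T=\lceil\log_2\{1/(\mu\tau)\}\rceil$ and $\kappa_t=2^{T-t}$. Take disjoint subsets $I_{3,t}\subset I_3$ of sizes $N_t=\lfloor N/(2\kappa_t)\rfloor$ for $t=0,\dots,T$. Start from $\theta^{(0)}=0$. Given $\theta^{(t)}$, compute

$$
\widehat b^{(t)}=N_t^{-1}\sum_{i\in I_{3,t}}x_i\,(\widehat F\theta^{(t)})(z_i),
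$$

and let $\theta^{(t+1)}$ solve

$$
\min_\theta\|\theta\|_1\quad\text{subject to}\quad\big\|\widehat b^{(t)}+\widehat\Sigma(\theta-\theta^{(t)})-e_1\big\|_\infty\le A_3\kappa_t\upsilon.\tag{4}
$$

*One-step update.* With $\widehat h=\widehat F\theta^{(T+1)}$, set

$$
\widetilde\beta_1=\widehat\beta_1+N^{-1}\sum_{i\in I_4}\widehat h(z_i)(y_i-x_i^{\mathrm T}\widehat\beta).\tag{5}
$$

The procedure needs only series averages and $O(\log n)$ linear programs. Program (3) is a Dantzig selector (Candès and Tao, 2007; Gautier and Rose, 2011) with split-sample instruments (Angrist and Krueger, 1995). Program (4) is an iterated form of the method of Cai, Liu and Luo (2011). Undersmoothing with separate samples comes from the estimation of quadratic functionals (Bickel and Ritov, 1988; Newey and Robins, 2018).

The division into two frequency bands is what makes these ideas work together. An unbiased estimate of $\Sigma_F$ has entrywise errors of order $n^{-1/2}$, which are too large once multiplied by a dense $\theta$. The matrix $\widehat\Sigma$ is instead entrywise within $O(\tau^2)$ of the exact Gram matrix of functions that are within $O(\tau)$ of the $F_\ell$.

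**Theorem 3.** *Under Assumption 4, uniformly over $\mathcal P_{\rm u}$,*

$$
\widetilde\beta_1-\beta_1=O_p\{\rho(\tau)\}.
$$

*Suppose also that $\bar s\tau\min(1,m_\Omega\tau)\to0$, and let*

$$
\widehat\omega^2=\Big\{N^{-1}\sum_{i\in I_4}\widehat h(z_i)^2\Big\}\Big\{N^{-1}\sum_{i\in I_4}(y_i-x_i^{\mathrm T}\widehat\beta)^2\Big\}.
$$

*Then $\widehat\omega=O_p(1)$ and $N^{1/2}(\widetilde\beta_1-\beta_1)/\widehat\omega$ converges in distribution to the standard normal law, uniformly over $\mathcal P_{\rm u}$.*

The extra condition holds throughout Assumption 4 when $m_\Omega\le n^{d/(2d+2)}$. Combining Theorems 1 and 3 gives the minimax rate.

**Corollary 4.** *If Assumption 4 holds and $\tau_*\ge\tau_0$, then $R_n(\mathcal P_{\rm u})\asymp\rho(\tau_*)$. In particular, $R_n(\mathcal P_{\rm u})=O(n^{-1/2})$ if and only if (1) holds.*

When $\log p=n^{o(1)}$, the condition $\tau_*\ge\tau_0$ holds for $s\le n^{\zeta}$ with any fixed

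$$
\zeta<\frac{4d^2+2d+1}{8d(d+1)}.
$$

The right-hand side always exceeds $d/(2d+1)$. For illustration, take $d=2$ and ignore logarithms. Niu, Gu and Li (2022) cover $s\ll n^{0.3}$ with bounded $m_\Omega$. For uniform instruments, no bound on $m_\Omega$ is needed up to $s=n^{0.4}$. Between $n^{0.4}$ and $n^{0.4375}$, root-$n$ inference is possible exactly when $m_\Omega=O\{(n^4/s)^{1/9}\}$.

A simpler estimator, using the weights of Javanmard and Montanari (2014), applies to every instrument distribution.

**Theorem 5.** *Under Assumption 4, $R_n(\mathcal P)=O\{n^{-1/2}(1+\bar s\delta)\}$. Hence, for $m_\Omega=\infty$, $R_n(\mathcal P)=O(n^{-1/2})$ if and only if $\bar s=O(n^{d/(2d+1)})$.*

The term $n^{-1/2}\bar s\delta=W\delta$ is the product of the errors of the two stages. For $m_\Omega=\infty$, the rate in Corollary 4 is $n^{-1/2}\{1+(\bar s\delta)^{(2d+1)/(4d+1)}\}$. Thus the product locates the boundary correctly, but on $\mathcal P_{\rm u}$ it overstates the loss beyond it.

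## 5. Discussion

First-stage smoothness places a limit on inference that no choice of estimator removes. Several questions remain. Firstly, we have not determined the rate when $\tau_*<\tau_0$ and $m_\Omega$ is large. There our bounds differ by at most a constant times

$$
(\tau_0/\tau_*)^2\le n^{(2d-1)/\{2(d+1)(4d+1)\}}\le n^{0.06}.
$$

Secondly, Theorem 3 uses independent uniform instruments and knowledge of $d$, $s$ and $m_\Omega$, and we make no claim about the efficient variance constant. Thirdly, both lower bounds use a confounder shared by many treatments. Weakly correlated first-stage errors may permit shorter intervals.

## Appendix

Constants $c,C$ depend only on $(d,r,K)$ and may change between lines. "With high probability" means with probability tending to one uniformly over the class considered, and $O_p$ and $o_p$ are also uniform. We take $n$ large throughout.

### Appendix A: Some useful lemmas

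**Lemma 6.** *Let $g$ be a bounded function of $z$, and let $u$ be one of $1,\eta,\varepsilon_\ell,x_\ell$. With probability at least $1-2e^{-t}$, the mean of $N'$ independent copies of $ug(z)$ differs from its expectation by at most*

$$
C\{\|g\|(t/N')^{1/2}+\|g\|_\infty t/N'\}.
$$

*Proof.* Since $|F_\ell|\le rK$, we have $E|ug|^k\le k!\,C^k\|g\|^2\|g\|_\infty^{k-2}$ for $k\ge2$. Apply Bernstein's inequality. ∎

**Lemma 7.** *Let $\widehat F$ be independent of $I_3$. Suppose that, with high probability, $\max_\ell\|\widehat F_\ell\|_\infty\le C$ and*

$$
\langle Fv,\widehat Fv\rangle\ge\tfrac12\|Fv\|^2-\gamma_n\|v\|_1^2\quad\text{for all }v,
$$

*where $s\gamma_n\to0$. Then the solution of (3) satisfies $\|\widehat\beta-\beta\|_1\le CW$ with high probability.*

*Proof.* By Lemma 6, with high probability $\beta$ is feasible and every sample mean of $\widehat F_kx_\ell$ is within $C(L/n)^{1/2}$ of $\langle\widehat F_k,F_\ell\rangle$. Put $v=\beta-\widehat\beta$. Subtracting the constraints at $\beta$ and $\widehat\beta$ and multiplying by $v$ gives

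$$
\tfrac12\|Fv\|^2\le2A_2(L/n)^{1/2}\|v\|_1+\{\gamma_n+C(L/n)^{1/2}\}\|v\|_1^2.
$$

Minimality gives $\|v\|_1\le2s^{1/2}\|v\|_2$, so $\|Fv\|^2\ge\|v\|_1^2/(4Ks)$. The last term is absorbed because $s\gamma_n+W\to0$. ∎

For the lower bounds, let $\phi(t)=3^{1/2}(2t-1)$. Fix an infinitely differentiable $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For an integer $M$ and $\xi\in\{-1,1\}^M$, put

$$
H_\xi=\sum_{b=1}^M\xi_b\,\psi(Mz_{p+1}-b+1).
$$

For uniform $z$, this function has mean zero and norm one. Its summands have disjoint supports, so $M^{-d}H_\xi\in\mathcal F$ for large $K$. Below, $U$ and $Z$ are standard normal variables, independent of each other and of $z$.

**Lemma 8.** *Let $M\le n$, $\tau>0$ and $0\le w\le1$. Draw $\xi$ uniformly, and let $Q_w$ be the resulting law of $n$ observations of $(z,u,y)$, where*

$$
u=\tau H_\xi+U,\qquad y=w\tau H_\xi+Z.
$$

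*Then $\operatorname{KL}(Q_w\|Q_0)\le Cw^2\tau^4n^2/M$.*

*Proof.* Condition on the design, and put $\lambda_b=\sum_i\psi^2(Mz_{i,p+1}-b+1)$. Different cells are independent. Cell $b$ has sufficient statistics $u'=A\xi_b+U'$ and $y'=B\xi_b+Z'$, where $A=\tau\lambda_b^{1/2}$, $B=wA$, and $U',Z'$ are independent standard normal.

The likelihood ratio of this cell is the average of $\exp(B\xi_by'-B^2/2)$ over the posterior of $\xi_b$ given $u'$. The posterior mean is $\tanh(Au')$. Hence the second moment of the likelihood ratio under $Q_0$ is

$$
\cosh(B^2)+\sinh(B^2)\,E\tanh^2(Au').
$$

We have $E\tanh^2(Au')\le\min\{1,A^2(1+A^2)\}\le2A^2$. The divergence is at most the logarithm of the second moment, and therefore at most

$$
B^4/2+2A^2B^2\le3w^2\tau^4\lambda_b^2.
$$

Sum over $b$ and use $E\lambda_b^2\le(n/M)^2+Cn/M$. ∎

**Lemma 9.** *Let $S$ be a uniformly chosen subset of size $s-1$ of a finite set $V$, and let $\Phi_S=\sum_{\ell\in S}g_\ell$. Suppose each $\Phi_S$ is a signed sum of at most $3s$ distinct variables $\phi(z_j)$, and $na^4s^2\to0$. Compare $n$ observations of $(z,a\Phi_S+Z)$, mixed over $S$, with $n$ observations of $(z,Z)$. Their chi-squared divergence satisfies*

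$$
1+\chi^2\le\{1+o(1)\}\max_S\Big\{\frac1{|V|}\sum_{\ell\in V}\exp\big(na^2\langle\Phi_S,g_\ell\rangle\big)\Big\}^{s-1}.
$$

*Proof.* For an independent copy $S'$,

$$
1+\chi^2=E_{S,S'}\big[\{E_z\exp(a^2\Phi_S\Phi_{S'})\}^n\big].
$$

Each $\Phi_S$ is sub-Gaussian with variance proxy $Cs$, so $a^2\Phi_S\Phi_{S'}$ has sub-exponential norm at most $Ca^2s=o(1)$. The inner expectation is therefore at most $\exp(a^2\langle\Phi_S,\Phi_{S'}\rangle+Ca^4s^2)$.

Given $S$, the quantity $\langle\Phi_S,\Phi_{S'}\rangle$ is a sum sampled without replacement. Its moment generating function is bounded by that under sampling with replacement (Hoeffding, 1963, Theorem 4). ∎

### Appendix B: Proof of results in Section 3

**Proof of Theorem 1.** In (2), take $H=H_\xi$ with

$$
M=\lceil\tau_*^{-1/d}\rceil,\qquad\tau=M^{-d}\asymp\tau_*,\qquad\gamma=\min(1,m_\Omega\tau/2).
$$

Writing $v_+=\sum_{\ell\ge2}v_\ell$, we have

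$$
\|Fv\|^2=(v_1-\gamma\tau v_+)^2+\tau^2v_+^2+\sum_{\ell\ge2}v_\ell^2\ \ge\ \tfrac12\|v\|_2^2.
$$

Thus $\Sigma_F$ does not depend on $\xi$. With $D=1+(p-1)\tau^2$, its inverse has entries

$$
\Omega_{11}=1+\frac{\gamma^2(p-1)\tau^2}{D},\qquad\Omega_{1\ell}=\frac{\gamma\tau}{D},\qquad\Omega_{k\ell}=1\{k=\ell\}-\frac{\tau^2}{D}\quad(k,\ell\ge2).
$$

Hence $\|\Omega\|_1\le\max(3,2+\gamma/\tau)\le m_\Omega$.

Let $E_1,\dots,E_p$ be further independent standard normal variables, and set

$$
\varepsilon_1=E_1,\qquad\varepsilon_\ell=U+E_\ell\quad(\ell\ge2),\qquad\eta=Z-\beta^{\mathrm T}\varepsilon.
$$

Then $y=F\beta+Z$. Under both hypotheses $\xi$ is uniform. Under the null, $\beta=0$. Under the alternative, $S$ is a uniform subset of size $s-1$ of $V=\{2,\dots,p\}$, and

$$
\beta_\ell=a1\{\ell\in S\}\quad(\ell\ge2),\qquad\beta_1=\gamma\tau w,
$$

where $a=c_0(L/n)^{1/2}$, $w=(s-1)a$ and $c_0<1/2$ is a small constant. Since $w\le c_0W\to0$, we have $\|\beta\|_1\le1$ and $1\le\operatorname{var}(\eta)\le3$. All these laws belong to $\mathcal P_{\rm u}$.

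Under the alternative, the terms in $\phi(z_1)$ cancel:

$$
y=a\sum_{\ell\in S}\phi(z_\ell)+w\tau H_\xi+Z.
$$

Put $u=\tau H_\xi+U$. Under both hypotheses, $x$ is the same function of $(z,u)$ and of $(E_\ell)$, which is independent of $(z,u,y)$. It therefore suffices to compare the laws of $(z,u,y)$. The null law is $Q_0$. Denote the alternative law by $Q$.

Conditionally on $\xi$, subtract $w\tau H_\xi$ from $y$ and apply Lemma 9 with $g_\ell=\phi(z_\ell)$. Its condition holds because $sL=o(n^{1/2})$. As $s^2\le p^{2/3}$ and $c_0^2<1/4$,

$$
1+\chi^2\le\{1+o(1)\}\Big(1+\frac{s\,p^{c_0^2}}{p-1}\Big)^{s}\to1.
$$

Averaging over $\xi$ gives $\operatorname{TV}(Q,Q_w)\to0$. By Lemma 8,

$$
\operatorname{KL}(Q_w\|Q_0)\le Cc_0^2(nW)^2M^{-(4d+1)}\le Cc_0^2.
$$

For small $c_0$, Pinsker's inequality gives $\operatorname{TV}(Q,Q_0)\le1/2$.

An interval with 95% coverage consequently contains both $0$ and $\gamma\tau w$ with probability at least $0.4$ under the null mixture. The same holds under one of its components. Moreover,

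$$
\gamma\tau w\asymp W\tau_*\min(1,m_\Omega\tau_*).
$$

For the term $n^{-1/2}$, fix $\xi$ and compare $\beta=0$ with $\beta=e_1/(2n^{1/2})$. The Kullback–Leibler divergence is $1/8$, and the same argument applies. ∎

**Proof of Theorem 2.** Take $M=\lceil(ns)^{1/(3d+1)}\rceil$ and $\tau=M^{-d}$. Then $\tau\le\delta$ and

$$
s\tau\asymp(s\delta)^{(2d+1)/(3d+1)}\ge1.
$$

Choose $V\subset\{2,\dots,p\}$ with $|V|=2\lceil\tau^{-2}\rceil$. Note that $s\le|V|\le Cs^2=o(p)$.

For every sufficiently large even number of vertices, there is a 3-regular graph whose Laplacian $\mathcal L$ has second smallest eigenvalue above an absolute positive constant (Friedman, 2008). Place such a graph on $V$, orient its edges, and assign each edge $e$ its own instrument $z_e$ with index above $p+1$. Let $g_\ell=\sum_{e\ni\ell}\pm\phi(z_e)$, with signs given by the orientation. Then $\langle g_k,g_\ell\rangle=\mathcal L_{k\ell}$. Set

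$$
F_\ell=g_\ell+\tau\{H_\xi-\phi(z_1)\}\quad(\ell\in V),\qquad F_\ell=\phi(z_\ell)\quad(\ell\notin V).
$$

With $v_+=\sum_{\ell\in V}v_\ell$,

$$
\|Fv\|^2=(v_1-\tau v_+)^2+\tau^2v_+^2+v_V^{\mathrm T}\mathcal Lv_V+\sum_{\ell\notin V\cup\{1\}}v_\ell^2.
$$

The first two terms together are comparable to $v_1^2+v_+^2/|V|$. The third is comparable to $\|v_V\|_2^2-v_+^2/|V|$. The spectrum of $\Sigma_F$ therefore lies in $[1/K,K]$ for large $K$.

Repeat the preceding proof with $\gamma=1$, with $U$ entering only the errors indexed by $V$, and with $a^2=c_0^2/(ns\tau)$. Then $na^2\le Cc_0^2$, $w\to0$ and $na^4s^2\to0$.

The numbers $\langle\Phi_S,g_\ell\rangle$ sum to zero over $V$ and are at most 3 in absolute value. At most $4s$ of them are nonzero. Using $e^t\le1+t+t^2$ for $|t|\le1$, Lemma 9 gives

$$
1+\chi^2\le\{1+o(1)\}\exp\{36(na^2)^2s^2/|V|\}\le\{1+o(1)\}e^{36c_0^4}.
$$

Lemma 8 gives $\operatorname{KL}(Q_w\|Q_0)\le Cc_0^2nsM^{-(3d+1)}\le Cc_0^2$. For small $c_0$ the total variation is again at most $1/2$. The two values of $\beta_1$ differ by $\tau w\asymp(s\tau/n)^{1/2}$, which is the stated bound. ∎

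### Appendix C: Proof of results in Section 4

From now on, $\tau,M,M_0,\mu,\upsilon$ are as in Section 4. Assumption 4 gives $L\le n\tau_0^2$, $\tau_0\le\delta$ and $L\le\tau^{-1/d}$. Together with $\tau\ge\tau_*$ and $WL^{1/2}\to0$, these yield

$$
L\le M_0\le2n\tau^2,\qquad M^2\le Cn,\qquad M^{1/2}/n\le CW\tau^2,\qquad(ML)^{1/2}/n\le C\tau^2.\tag{6}
$$

They also give $s\tau^2\to0$, $\mu\ge1$ and $(L/n)^{1/2}\le\upsilon$. Finally, $\tau\ge\tau_0$ means $(n\tau^2)^{d+1}\ge(nL)^{1/2}$, so

$$
M_0^{-d}(L/n)^{1/2}\le\tau^2\quad\text{whenever }M_0<M.\tag{7}
$$

Let $\Pi=P_M-P_{M_0}$, and define the unobservable functions

$$
G_\ell=\sum_{j\in\widehat J_\ell}\big(P_{M_0}\widehat f^{(1)}_{j\ell}+\Pi f_{j\ell}\big)(z_j).
$$

**Lemma 10.** *With high probability over $\mathcal P_{\rm u}$, for all $k$ and $\ell$,*

$$
\|G_\ell-F_\ell\|\le C\tau,\qquad\|\widehat F_\ell-G_\ell\|\le C(M/n)^{1/2},\qquad\|\widehat F_\ell\|_\infty\le C,\tag{8}
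$$

$$
|\widehat\Sigma_{k\ell}-\langle G_k,G_\ell\rangle|\le C\tau^2,\qquad|\langle F_k,\widehat F_\ell-G_\ell\rangle|\le C\tau^2.\tag{9}
$$

*Proof.* Taylor's theorem and the equivalence of norms for polynomials on a cell give $\|f_{j\ell}-P_Mf_{j\ell}\|_\infty\le CM^{-d}$. They also give $\|g\|_\infty\le CM^{1/2}\|g\|$ for $g\in V_M$.

Put $\Delta^{(\nu)}_{j\ell}=\widehat f^{(\nu)}_{j\ell}-P_Mf_{j\ell}$. It has mean zero because the instruments are independent and the members of $V_M$ are centered. For fixed $g\in V_M$ and $t\le CM$, Lemma 6 and $M^2\le Cn$ give

$$
|\langle g,\Delta^{(\nu)}_{j\ell}\rangle|\le C\|g\|(t/n)^{1/2}\tag{10}
$$

with probability at least $1-2e^{-t}$. Apply this on $1/2$-nets of the unit spheres of $V_{M_0}$ and $V_M$. With high probability, for all indices,

$$
\|P_{M_0}\Delta^{(\nu)}_{j\ell}\|\le C\tau,\qquad\|\Delta^{(\nu)}_{j\ell}\|\le C(M/n)^{1/2}.
$$

Also apply (10) with $t=CL$ and with $g$ equal to each of $P_Mf_{jk}$, $\Pi f_{jk}$, $\Delta^{(3-\nu)}_{jk}$ and $\Pi\Delta^{(3-\nu)}_{jk}$. For the last two choices, condition on the other fold. These bounds hold simultaneously for all indices, so they also hold for those selected by the data.

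It follows from (6) that

$$
\big|\langle\widehat f^{(1)}_{j\ell},\widehat f^{(2)}_{j\ell}\rangle-\|P_Mf_{j\ell}\|^2\big|\le\tfrac12\|P_Mf_{j\ell}\|^2+C\tau^2.
$$

For large $A_1$, we therefore have $\widehat J_\ell\subset J_\ell$, and each omitted component has norm at most $C\tau$. Since $\|\Delta^{(1)}_{j\ell}\|_\infty\le CM/n^{1/2}\le C$, this proves (8).

If $M_0=M$, both quantities in (9) vanish. Otherwise, use orthogonality between instruments and between bands. Each quantity is a sum of at most $3r$ terms of the forms

$$
\langle\Pi f_{jk},\Delta^{(\nu)}_{j\ell}\rangle\qquad\text{and}\qquad\langle\Pi\Delta^{(2)}_{jk},\Delta^{(1)}_{j\ell}\rangle,
$$

possibly with $k$ and $\ell$ exchanged. These are bounded by $CM_0^{-d}(L/n)^{1/2}$ and $C(ML)^{1/2}/n$, respectively. Now use (6) and (7). ∎

Define $\Psi_{k\ell}=\langle F_k,\widehat F_\ell\rangle$. For a new observation, $E\{x\,(\widehat F\theta)(z)\}=\Psi\theta$.

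**Lemma 11.** *With high probability over $\mathcal P_{\rm u}$,*

$$
\|\Psi\theta^{(T+1)}-e_1\|_\infty\le C\upsilon,\qquad\|\widehat h\|\le C(1+n^{1/2}W\upsilon).
$$

*Proof.* Condition on $I_1\cup I_2$ and on the event of Lemma 10. Put $\alpha=\mu\tau\le1$, so that $\alpha\tau=\upsilon$ and $\alpha^2=\mu\upsilon$. From (8) and (9), every $v$ satisfies

$$
\|(\Psi-\widehat\Sigma)v\|_\infty\le C\tau\|Gv\|+C\tau^2\|v\|_1,\qquad\|Gv\|^2\le v^{\mathrm T}\widehat\Sigma v+C\tau^2\|v\|_1^2.\tag{11}
$$

*A reference solution.* Let $\theta^\dagger$ minimize $\frac12\|G\theta-h^*\|^2+\upsilon\|\theta\|_1$. We claim that the minimum is at most $C\alpha^2$. If $\alpha=1$, compare with $\theta=0$ and use $\|h^*\|^2=\Omega_{11}\le K$. Otherwise $\mu\ge m_\Omega$, and we compare with $\theta=\Omega e_1$ using (8). Consequently,

$$
\|\theta^\dagger\|_1\le C\mu,\qquad\|G\theta^\dagger-h^*\|\le C\alpha.
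$$

The optimality conditions give $|\langle G_k,G\theta^\dagger-h^*\rangle|\le\upsilon$. Furthermore,

$$
(\Psi\theta^\dagger-e_1)_k=\langle G_k,G\theta^\dagger-h^*\rangle+\langle F_k-G_k,G\theta^\dagger-h^*\rangle+\langle F_k,(\widehat F-G)\theta^\dagger\rangle.
$$

Each term is at most $C\upsilon$ in absolute value, so

$$
\|\Psi\theta^\dagger-e_1\|_\infty\le C\upsilon.\tag{12}
$$

*The iteration.* Let $D_t=\|G(\theta^{(t)}-\theta^\dagger)\|$. We prove by induction that

$$
\|\theta^{(t)}\|_1\le\|\theta^\dagger\|_1,\qquad D_t\le C_1A_3^{1/2}\kappa_t\alpha\qquad(t=0,\dots,T+1).\tag{13}
$$

In this step $A_3,C_1\ge1$, and the constants $C$ depend on neither. Since $1\le\kappa_0\alpha\le2$ and $\|G\theta^\dagger\|\le C$, the claim holds at $t=0$ for large $C_1$.

Suppose it holds at some $t\le T$. The function $h=\widehat F\theta^{(t)}$ is independent of $I_{3,t}$ and satisfies

$$
\|h\|\le CC_1A_3^{1/2}+C\mu(M/n)^{1/2},\qquad\|h\|_\infty\le C\mu.
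$$

Also $N_t\ge cn/\kappa_t$, because $\kappa_t\le2/\tau=o(n)$. By Lemma 6, (6) and $(L/n)^{1/2}\le\upsilon$,

$$
\|\widehat b^{(t)}-\Psi\theta^{(t)}\|_\infty\le CC_1A_3^{1/2}\kappa_t\upsilon
$$

outside an event of conditional probability at most $1/p$.

Combining this with (11) and (12), the norm in the constraint of (4) is at most $CC_1A_3^{1/2}\kappa_t\upsilon$ at $\theta=\theta^\dagger$. Thus $\theta^\dagger$ is feasible if $A_3\ge(CC_1)^2$. This gives the first part of (13) at $t+1$.

The vector $v=\theta^{(t+1)}-\theta^\dagger$ then satisfies $\|v\|_1\le C\mu$ and $\|\widehat\Sigma v\|_\infty\le2A_3\kappa_t\upsilon$. By (11),

$$
D_{t+1}^2\le CA_3\kappa_t\alpha^2.
$$

As $\kappa_t^{1/2}\le2\kappa_{t+1}$, the induction closes on choosing first $C_1$ and then $A_3$. The total failure probability is at most $(T+1)/p\to0$.

*Conclusion.* Treat $A_3$ as a constant again. At the last step, $\|\widehat\Sigma v\|_\infty\le C\upsilon$ and $\|Gv\|\le C\alpha$. The first assertion follows from (11) and (12). The second follows from $\|\widehat h\|\le C+C\mu(M/n)^{1/2}$ and (6). ∎

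**Proof of Theorem 3.** By (8) and (9), every $v$ satisfies

$$
\langle Fv,\widehat Fv\rangle\ge\|Fv\|^2-C\tau\|v\|_1\|Fv\|-C\tau^2\|v\|_1^2\ge\tfrac12\|Fv\|^2-C\tau^2\|v\|_1^2.
$$

Lemma 7 therefore applies, and $v=\beta-\widehat\beta$ has $\|v\|_1\le CW$ with high probability. Write

$$
\widetilde\beta_1-\beta_1=N^{-1}\sum_{i\in I_4}\widehat h(z_i)\eta_i+R_1+R_2,
$$

where

$$
R_1=(\Psi\theta^{(T+1)}-e_1)^{\mathrm T}v,\qquad R_2=\Big\{N^{-1}\sum_{i\in I_4}\widehat h(z_i)x_i-\Psi\theta^{(T+1)}\Big\}^{\mathrm T}v.
$$

Lemma 11 gives $|R_1|\le CW\upsilon$. Given the first three folds, the leading term and $R_2$ are centered, with variances at most $C\|\widehat h\|^2/n$ and $CW^2\|\widehat h\|^2/n$. The total error is thus $O_p(n^{-1/2}+W\upsilon)$. This proves the first claim, because

$$
W\upsilon\le W\tau\min(1,m_\Omega\tau)+sL/n\qquad\text{and}\qquad sL/n=o(n^{-1/2}).
$$

Under the additional condition, $n^{1/2}W\upsilon\to0$. Then $\|\widehat h\|\le C$ with high probability and $R_1+R_2=o_p(n^{-1/2})$. Chebyshev's inequality and Lemma 11 give $N^{-1}\sum_{I_4}\widehat h(z_i)F_1(z_i)=1+o_p(1)$. Since $F_1$ is bounded, $N^{-1}\sum_{I_4}\widehat h(z_i)^2$ is bounded away from zero with high probability. It is $O_p(1)$ by Markov's inequality.

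The second factor of $\widehat\omega^2$ equals $\operatorname{var}(\eta)+o_p(1)$, because the conditional mean of $(x^{\mathrm T}v)^2$ is at most $CW^2$. Finally, the leading term is exactly Gaussian given the first three folds and the instruments. Slutsky's lemma completes the proof. ∎

**Proof of Corollary 4.** If $\tau_*\ge\tau_0$, the bounds of Theorems 1 and 3 coincide. Condition (1) follows from

$$
(\bar s\tau_*)^{8d+2}=\bar s^{\,4d+2}/n^{2d},\qquad(\bar s\,m_\Omega\tau_*^2)^{4d+1}=\bar s\,m_\Omega^{4d+1}/n^{2d}.\qquad∎
$$

**Proof of Theorem 5.** The class $\mathcal F$ has a supremum-norm $\delta$-net of log-cardinality at most $C\delta^{-1/d}=Cn\delta^2$ (Kolmogorov and Tikhomirov, 1959). Let $\mathcal N$ consist of all sums of at most $r$ net elements evaluated at distinct instruments. Then $\log|\mathcal N|\le Cn\delta^2$, and each $F_\ell$ is within $r\delta$ of $\mathcal N$ in supremum norm.

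In this proof, let $\widehat F_\ell$ be the least-squares fit of $x_\ell$ over $\mathcal N$ on $I_1$. Apply Lemma 6 with $t=Cn\delta^2$. With high probability, on each fold and for all $g\in\mathcal N$ and all $\ell$, the sample means of $(g-F_\ell)^2$ and $\varepsilon_\ell(g-F_\ell)$ are within $C(\delta\|g-F_\ell\|+\delta^2)$ of their expectations.

Comparing the least-squares fit with the nearest element of $\mathcal N$ gives $\|\widehat F_\ell-F_\ell\|\le C\delta$. The same bound holds in the empirical norm $\|\cdot\|_N$ of $I_4$. Lemma 7 applies with $\gamma_n=C\delta^2$, so (3) gives $\|\widehat\beta-\beta\|_1\le CW$.

Choose weights $w=(w_i)_{i\in I_4}$ to minimize

$$
\|w\|_N+\delta^{-1}\Big\|N^{-1}\sum_{i\in I_4}w_i\widehat F(z_i)-e_1\Big\|_\infty.
$$

To bound the minimum, consider $w_i=h^*(z_i)$. Markov's inequality gives $\|h^*\|_N=O_p(1)$. Since the $F_\ell$ are bounded, symmetrization and the sub-Gaussian maximal inequality give

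$$
E\Big\|N^{-1}\sum_{i\in I_4}h^*(z_i)F(z_i)-e_1\Big\|_\infty\le C\|h^*\|(L/n)^{1/2}\le C\delta.
$$

Replacing $F$ by $\widehat F$ adds $O_p(\delta)$, by the Cauchy–Schwarz inequality. The minimum is therefore $O_p(1)$.

The minimizing weights are independent of the errors in $I_4$. The Cauchy–Schwarz inequality and Gaussian tail bounds now give

$$
\Big\|N^{-1}\sum_{i\in I_4}w_ix_i-e_1\Big\|_\infty=O_p(\delta),\qquad N^{-1}\sum_{i\in I_4}w_i\eta_i=O_p(n^{-1/2}).
$$

Using $w_i$ in place of $\widehat h(z_i)$ in (5) yields an error of $O_p(n^{-1/2}+W\delta)$. The necessity statement follows from Theorem 1 and $\mathcal P_{\rm u}\subset\mathcal P$. ∎
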